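# Logarithmic Complex-Valued FastICA: Exact Maximum Bias and Minimax Robustness among One-Unit Contrasts under an Unknown Gain

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robustness of complex-valued FastICA is usually assessed through its influence function. This paper studies the worst-case population error of the first demixing vector when a fraction $\varepsilon$ of the data are outliers. The regular data may be multiplied by an independent scalar gain of unknown law. We first weight the unitary constraint by the clean covariance matrix. For circular sources and the logarithmic nonlinearity, we determine all solutions that outliers can produce: outliers on the columns of the mixing matrix suffice. For smooth sources, no contrast based on the law of the output has a smaller maximum bias, except possibly at countably many $\varepsilon$. For $n$ identically distributed circular sources supported in a thin ring, the worst interference fraction is exactly $(1-1/n)\varepsilon$ for small $\varepsilon$. Without the gain, we prove a lower bound of order $\varepsilon$ for smooth sources. Finally, for smooth, circular, identically distributed sources satisfying a separation condition, Tyler's weight gives an equivariant estimator that is minimax to first order among all such contrasts and all equivariant weights.

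**Keywords:** complex-valued independent component analysis; FastICA; maximum bias; minimax robustness; equivariance

**MSC:** 62F35; 62H12; 32U05

## 1. Introduction

Independent component analysis (ICA) recovers independent sources from unknown linear mixtures [1]. For complex signals, a standard method is FastICA [2], which optimizes $E\,G(|b^Hx|^2)$ over demixing vectors $b$ under a quadratic constraint. This paper asks how robust such an estimator can be made by choosing the nonlinearity $G$ and the weight in the constraint.

Several nonlinearities have been proposed for this purpose. Bingham and Hyvärinen [2] considered $G(t)=\log(a+t)$, Chao and Douglas [3] used Huber's function, and E et al. [4] used Tukey's. More general contrasts depend on the whole law of the output. Examples are entropy and other projection indices [5], and the recent Wasserstein contrasts [6,7]. Robust methods based on scatter matrices [8] or distance correlation [9] use joint laws and lie outside the class studied here.

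On the statistical side, Ollila [10] derived the influence function of real deflationary FastICA and showed that no nonlinearity removes its vulnerability to outliers. E and Yang [11] studied the complex estimator under a weighted unitary constraint. They also found an unbounded influence function, and they recommended Tukey's nonlinearity on the basis of its shape. These analyses do not determine the error caused by a positive fraction of outliers. To our knowledge, no exact maximum bias curve or minimax bias theorem has been published for FastICA.

We make three contributions.

1. For circular sources and the clean weight, we reduce the worst case of logarithmic FastICA to contaminations on $n$ points, in every dimension and at every contamination level (Theorem 1).
2. For smooth sources, the clean weight and an unknown gain, we show that any solution that outliers can force on the logarithm can be forced, approximately and with slightly more outliers, on every one-unit contrast (Theorem 2). Without the gain, we prove a lower bound of order $\varepsilon$, but not the best constant (Theorem 3).
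3. For smooth, circular, identically distributed sources satisfying a separation condition, we find the first-order minimax constant under an unknown gain when the weight is also estimated equivariantly (Theorem 4).

The closest precedents concern other problems. The maximum bias criterion is due to Huber [12]. Yohai and Zamar [13] found the minimax bias among residual admissible regression estimators. Tyler's scatter estimator has minimax asymptotic variance over elliptical laws with unknown radial part [14]. Our upper bound follows the idea of Mhaskar and Saff [15] of locating the maximum of a weighted polynomial by potential theory. Our main lower bound uses vectors whose projections all have the same law up to scale. Such vectors were studied by Eaton [16] and related to logarithmic potentials by Koldobsky [17]. Here they must be constructed inside a contamination neighborhood.

Section 2 gives the setting. Section 3 treats the clean weight, and Section 4 treats equivariant weights. Section 5 concludes, and the appendices prove the lemmas.

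## 2. Preliminaries

### 2.1. Complex-Valued ICA Model with a Gain

Let $n\ge2$, let $j$ be the imaginary unit, and let $\mathbb S$ be the unit sphere of $\mathbb C^n$. Write $e_i$ for the coordinate vectors. The regular observations are

$$x=\tau As. \tag{1}$$

**Assumption 1.** The matrix $A$ is invertible. The sources $s_i$ are independent, with zero mean, unit variance and $E|\log|s_i||<\infty$. The gain $\tau\in\mathbb C\setminus\{0\}$ is independent of $s$, and $E|\log|\tau||<\infty$.

This assumption holds throughout. The model of [11] is the case $\tau=1$. A random gain describes common fading or impulsive amplitudes, like the texture in compound-Gaussian models [18].

We call the sources *circular* if $e^{j\theta}s_i$ has the law of $s_i$ for all $\theta$ and $i$. We call them *smooth* if each has a density in the Schwartz class.

For $0<\varepsilon<1$, let $\mathcal N_\varepsilon$ be the set of laws

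$$F=(1-\varepsilon)\,\mathcal L(\tau As)+\varepsilon H. \tag{2}$$

Here the source laws are fixed, $\tau$ is any gain, and $H$ is any law with $\int|\log\|x\||\,dH<\infty$.

### 2.2. One-Unit Contrasts and Maximum Bias

**Definition 1.** A *contrast* is any map $Q$ from laws on $\mathbb C$ to $[-\infty,\infty]$. Given a positive definite weight $V$, a *solution* at $F$ is a limit of a maximizing sequence for

$$\sup\{Q(\mathcal L_F(b^Hx)) : b^HVb=1\}. \tag{3}$$

No regularity is required, and $Q$ may be tailored to the source laws and to $\varepsilon$. FastICA uses $Q=\pm E\,G(|y|^2)$, where $y=b^Hx$. *Logarithmic FastICA* uses $Q=E\log|y|^2$. Its objective is upper semicontinuous in $b$, so its solutions are its maximizers.

**Definition 2.** The *interference fraction* of the global vector $c=A^Hb$ is

$$d(c)=1-\max_i|c_i|^2/\|c\|^2 .$$

The *maximum bias* is the supremum of $d$ over all solutions at all $F\in\mathcal N_\varepsilon$.

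All weights below transform equivariantly. We therefore take $A=I$ and $b=c$ from now on, so the columns of the mixing matrix are the $e_i$. Put

$$P=\mathcal L(s),\qquad m(c)=E\log|c^Hs|^2,\qquad \Delta(c)=m(e_1)-m(c).$$

The following separation condition is used only where stated.

**Assumption 2.** The sources are circular and identically distributed. On $\mathbb S$, we have $\Delta(c)>0$ whenever $d(c)>0$, and $\Delta(c)=(\kappa+o(1))d(c)$ as $d(c)\to0$, for some $\kappa>0$.

## 3. Robustness of the Logarithmic FastICA Estimator

In this section the weight is the covariance matrix of $As$, so the constraint is $c\in\mathbb S$. Let $S_Q(\varepsilon)$ be the set of all solutions at laws in $\mathcal N_\varepsilon$, and let $\beta_Q(\varepsilon)$ be the maximum bias. Both are nondecreasing in $\varepsilon$.

### 3.1. Worst-Case Outliers

For a probability vector $p$, define, with $0\log0=0$,

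$$\Phi_p(c)=(1-\varepsilon)m(c)+\varepsilon\sum_{i=1}^np_i\log|c_i|^2. \tag{4}$$

**Theorem 1.** *For circular sources and every $0<\varepsilon<1$,*

$$S_{\log}(\varepsilon)=\bigcup_p\ \operatorname*{arg\,max}_{c\in\mathbb S}\Phi_p(c).$$

The proof uses two lemmas.

**Lemma 1.** *Let the sources be circular. In (b) and (c), let them also be identically distributed, and let $c\in\mathbb S$.*

*(a) The function $m$ is finite and continuous on $\mathbb S$, and it depends only on the moduli $|c_i|$.*

*(b) We have $m(c)\ge m(e_1)+\log\max_k|c_k|^2$. If $0<r_1\le|s_i|\le r_2$, equality holds whenever $r_1|c_k|\ge r_2\sum_{i\ne k}|c_i|$ for some $k$. If $r_2/r_1$ is close enough to $1$, depending on $n$, then Assumption 2 holds with $\kappa=1$.*

*(c) If $s_1$ has a bounded density $f_s$ that is continuous at $0$, then $\Delta(c)=(1-\pi f_s(0)+o(1))d(c)$ as $d(c)\to0$.*

**Lemma 2.** *Let $u$ be plurisubharmonic on $\mathbb C^n$, with $u(\lambda c)=u(c)+\log|\lambda|^2$. Let $\hat c\in\mathbb S$ have support $I$, and suppose $u(\hat c)>-\infty$. There is a probability vector $p$ supported on $I$ with the following property. For every $c$ whose support contains $I$, some $c'$ with $|c'_i|=|c_i|$ for all $i$ satisfies*

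$$u(c')-u(\hat c)\ge\sum_{i\in I}p_i\log\frac{|c_i|^2}{|\hat c_i|^2}. \tag{5}$$

**Proof.** See Appendix A for both lemmas. $\square$

**Proof of Theorem 1.** At the law (2), the objective equals $(1-\varepsilon)m+\varepsilon u$ up to a constant, where $u(c)=\int\log|x^Hc|^2\,dH$. The choice $H=\sum_i p_i\delta_{e_i}$ gives $\Phi_p$, which proves one inclusion.

Conversely, let $\hat c$ be a maximizer for some $H$. The function $u$ is plurisubharmonic, being an average of logarithms of squared moduli of linear forms. Its average over $\mathbb S$ is finite, so $u(\hat c)>-\infty$. Take $p$ from Lemma 2. If $c\in\mathbb S$ has no zero coordinate, then $m(c')=m(c)$, and

$$0\ge(1-\varepsilon)[m(c')-m(\hat c)]+\varepsilon[u(c')-u(\hat c)]\ge\Phi_p(c)-\Phi_p(\hat c).$$

Since $\Phi_p$ is continuous as a map into $[-\infty,\infty)$, this extends to every $c\in\mathbb S$. $\square$

**Corollary 1.** *Suppose that Assumption 2 holds and $0<r_1\le|s_i|\le r_2$. Then, for all sufficiently small $\varepsilon$,*

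$$\beta_{\log}(\varepsilon)=\Big(1-\frac1n\Big)\varepsilon. \tag{6}$$

*For two circular sources of constant modulus, (6) holds for every $0<\varepsilon<1$.*

**Proof.** The function $\Phi_p-(1-\varepsilon)m(e_1)$ is at most $-(1-\varepsilon)\Delta$. At a point with $|c_i|^2=(1-\varepsilon)\delta_{i1}+\varepsilon/n$, it tends to zero as $\varepsilon\to0$, uniformly in $p$. Hence, for small $\varepsilon$, all maximizers lie in the equality region of Lemma 1(b). For two constant-modulus sources, that region is all of $\mathbb S$.

We may therefore replace $m$ by its lower bound in Lemma 1(b) without changing the maximizers. The objective becomes, up to a constant,

$$\max_k\sum_iq^{(k)}_i\log|c_i|^2,\qquad q^{(k)}=(1-\varepsilon)e_k+\varepsilon p.$$

By Gibbs' inequality, the maximizers satisfy $|c_i|^2=q_i^{(k)}$, where $k$ maximizes $\sum_iq_i^{(k)}\log q_i^{(k)}$. Strict convexity of $t\log t$ shows that these are the indices with the largest $p_k$. Thus $d(c)=\varepsilon(1-\max_kp_k)$, which is largest for uniform $p$. $\square$

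**Remark 1.** When $\tau=1$, the inclusion "$\subset$" in Theorem 1 also holds for $G(t)=\log(a+t)$ from [2] and $G(t)=\frac12\log(1+t^2)$ from [11], with $m(c)$ replaced by $E\,G(|c^Hs|^2)$. Apply Lemma 2 to the $H$-average of $\log(a\|c\|^2+|x^Hc|^2)$ or of $\frac12\log(\|c\|^4+|x^Hc|^4)$.

### 3.2. Minimax Property

The next result does not require circularity.

**Theorem 2.** *Let the sources be smooth. For every contrast $Q$ and all $0<\varepsilon_0<\varepsilon<1$,*

$$S_{\log}(\varepsilon_0)\subset\overline{S_Q(\varepsilon)}. \tag{7}$$

*Consequently,*

$$\min_Q\beta_Q(\varepsilon)=\beta_{\log}(\varepsilon) \tag{8}$$

*wherever $\beta_{\log}$ is left-continuous, and hence at all but countably many $\varepsilon$.*

Let $\sigma$ be the uniform probability on $\mathbb S$. A set, function or law is *phase-invariant* if multiplication of vectors by $e^{j\theta}$ preserves it for every $\theta$. The *potential* of a density $f$ with respect to $\sigma$ is

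$$u_f(c)=\int\log|c^H\omega|^2f(\omega)\,d\sigma(\omega).$$

Let $f_0$ be the density of $e^{j\theta}s/\|s\|$, where $\theta$ is uniform and independent of $s$. Its potential equals $m$ up to a constant.

**Lemma 3.** *Let the sources be smooth. Let $f$ be a phase-invariant $C^\infty$ probability density with $f>(1-\varepsilon)f_0$ on $\mathbb S$. There are a phase-invariant $F\in\mathcal N_\varepsilon$ and a density $w$ on $\mathbb R$ such that, under $F$, the variable $\log|c^Hx|^2$ has density $w(\,\cdot-u_f(c))$ for every $c\in\mathbb S$. Every unitary symmetry of $f$ preserves $F$.*

**Lemma 4.** *Let the sources be smooth. Let $\mathcal D\subset\mathbb S$ be open, connected and phase-invariant, and suppose that it contains all logarithmic solutions at $(1-\varepsilon)P+\varepsilon H\in\mathcal N_\varepsilon$. Then there is a phase-invariant $F\in\mathcal N_\varepsilon$ with*

$$\{\mathcal L_F(c^Hx):c\in\mathbb S\}=\{\mathcal L_F(c^Hx):c\in\mathcal D\}. \tag{9}$$

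*If a finite unitary group $\Gamma$ preserves $P$, $H$ and $\mathcal D$, then $F$ can be chosen $\Gamma$-invariant.*

**Proof.** See Appendix B for both lemmas. $\square$

**Proof of Theorem 2.** Step 1. Let $\hat c$ be a logarithmic solution at $F_0\in\mathcal N_{\varepsilon_0}$. The gain does not affect logarithmic solutions, so we may take $\tau=1$ in $F_0$. Choose $\delta$ with $(1-\delta)(1-\varepsilon_0)=1-\varepsilon$. Mix $F_0$ with the point mass at $\hat c$, giving the latter weight $\delta$. This adds the term $\delta\log|c^H\hat c|^2$ to a positive multiple of the old objective. The maximizers are now exactly the vectors $e^{j\theta}\hat c$.

Step 2. Apply Lemma 4 with $\mathcal D=\{c\in\mathbb S:|c^H\hat c|>1-\eta\}$. By (9), every contrast has a maximizing sequence in $\mathcal D$, and hence a solution in $\overline{\mathcal D}$. Since $F$ is phase-invariant, the phase of this solution can be chosen freely. Letting $\eta\to0$ proves (7).

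Step 3. Continuity of $d$ gives $\beta_Q(\varepsilon)\ge\beta_{\log}(\varepsilon_0)$. Letting $\varepsilon_0\uparrow\varepsilon$ proves (8). A monotone function has at most countably many discontinuities. $\square$

**Remark 2.** By Lemma 1(b), Corollary 1 covers smooth, circular, identically distributed sources in a thin ring. For them, $(1-1/n)\varepsilon$ is the exact minimax bias for all small $\varepsilon$. Neither Tukey's nonlinearity nor any other contrast improves on it.

**Remark 3.** Suppose instead that smooth, circular, identically distributed sources have $\pi f_s(0)>1$, so that their density exceeds the Gaussian density at zero. By Lemma 1(c), a maximizer $\hat c$ of $m$ has $d(\hat c)>0$. Taking $H=P$ in (7) gives $\beta_Q(\varepsilon)\ge d(\hat c)$ for every $Q$ and every $\varepsilon>0$. Under an unknown gain, no contrast extracts these sources robustly.

### 3.3. A Lower Bound without the Gain

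The gains used in Lemma 3 have very heavy tails. The order $\varepsilon$ does not depend on them.

**Theorem 3.** *Let the sources be smooth. There are $a,\varepsilon_1>0$, depending only on $P$, with the following property. For $\varepsilon<\varepsilon_1$, every contrast has a solution with $d\ge a\varepsilon$ at some law $(1-\varepsilon)P+\varepsilon H\in\mathcal N_\varepsilon$. For circular sources, $H$ can be chosen with finite second moments.*

**Proof.** Let $\Omega$ be skew-Hermitian with zero diagonal and $\|\Omega e_k\|=1$ for all $k$. Put $U=e^{\theta\Omega}$ for small $\theta>0$, and let $\varphi(\xi)=E\exp(j\operatorname{Re}\xi^Hs)$. Choose a smooth $\chi$ equal to $1$ on $[0,9]$ and to $0$ on $[16,\infty)$. Writing $\xi_{-k}$ for $\xi$ without its $k$th coordinate, define

$$D(\xi)=[\varphi(U\xi)-\varphi(\xi)]\sum_k\chi\Big(\frac{\|\xi_{-k}\|^2}{\theta^2|\xi_k|^2}\Big),\qquad D(0)=0.$$

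Step 1. We show that $D$ is the Fourier transform of a function $\Lambda$ with $\|\Lambda\|_1\le C_0\theta^2$. In the $k$th term, substitute $\xi=Z_\theta\zeta$, where $Z_\theta$ multiplies all coordinates except the $k$th by $\theta$. This does not change the $L^1$ norm of the inverse transform. Put

$$\Psi(\theta,\zeta)=\varphi(e^{\theta\Omega}Z_\theta\zeta)-\varphi(Z_\theta\zeta).$$

Then $\Psi(0,\zeta)=0$. Also $\partial_\theta\Psi(0,\zeta)=0$, because $\Omega e_k\perp e_k$ and the sources are independent and centered.

On the support of the cutoff, $\|Z_t\zeta\|\ge\|\zeta\|/5$ for all $t$. Taylor's formula therefore shows that $\theta^{-2}\Psi$ and all its $\zeta$-derivatives are bounded and rapidly decreasing there, uniformly in $\theta$. Moreover, $\Psi(\theta,0)=0$, and the cutoff is homogeneous of degree zero.

Split the product of $\theta^{-2}\Psi$ and the cutoff smoothly into shells $\|\zeta\|\asymp2^i$, $i\in\mathbb Z$. Rescaled to the unit shell, the $i$th piece has $C^r$ norm $O(2^{-|i|})$ for each $r$. Its inverse transform thus has $L^1$ norm $O(2^{-|i|})$, and its absolute moment of order $\alpha$ is $O(2^{-|i|-\alpha i})$. Summing proves the claim and gives a finite moment of order $1/2$.

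The function $\Lambda$ is real because $D(-\xi)=\overline{D(\xi)}$. It is bounded because $D$ is integrable, and it has integral $D(0)=0$. For circular sources, the quadratic Taylor polynomial of $\varphi$ is $U$-invariant. Then $2^{-|i|}$ improves to $2^{-3|i|}$, and the second moment is finite.

Step 2. Take $\theta^2=\varepsilon/C_0$. Let $\gamma$ be a multiple of the standard Gaussian law with mass $\varepsilon-(1-\varepsilon)\|\Lambda\|_1/2$. Set

$$F=(1-\varepsilon)(P+\Lambda_+)+\gamma,\qquad F''=(1-\varepsilon)(\mathcal L(U^{-1}s)+\Lambda_-)+\gamma,$$

and let $F'$ be the image of $F''$ under $U$. Both $F$ and $F'$ have the required form. The characteristic functions of $F$ and $F''$ agree wherever the cutoffs sum to $1$. Hence, for $c\in\mathbb S$,

$$\mathcal L_F(c^Hx)=\mathcal L_{F'}((Uc)^Hx)\qquad\text{if }\sqrt{d(c)}\le2\theta. \tag{10}$$

Step 3. On $\mathbb S$, $\sqrt d$ is the distance to the nearest coordinate axis. For small $\theta$, the inequality $\sqrt{d(c)}\le\theta/3$ therefore implies $\theta/3<\sqrt{d(U^{\pm1}c)}<2\theta$.

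Suppose that all solutions at $F$ and $F'$ satisfy $\sqrt d\le\theta/3$. Applying (10) to convergent maximizing sequences for each law shows that the two suprema in (3) are equal. If $c$ is a solution at $F$, it follows that $Uc$ is a solution at $F'$. But $\sqrt{d(Uc)}>\theta/3$, a contradiction. We may take $a=1/(9C_0)$. $\square$

**Remark 4.** The cost of [11], constrained by the contaminated covariance matrix, is a scale-invariant function of the output law. For smooth circular sources, Theorem 3 therefore applies to it for every $G$ for which the cost is defined. The angular error is at least of order $\sqrt\varepsilon$.

## 4. Equivariance of the Estimator

We now estimate the weight from the contaminated law.

**Definition 3.** A positive definite weight $V(F)$, defined on $\mathcal N_\varepsilon$ and its invertible linear images, is *equivariant* if $V(\mathcal L(Tx))$ is a positive multiple of $TV(\mathcal L(x))T^H$ for every invertible $T$.

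Tyler's weight [14,18] minimizes $E_F\log(x^HV^{-1}x)$ subject to $\det V=1$. It is equivariant by a change of variables. With this weight, logarithmic FastICA depends only on the directions of the observations, and its interference fraction does not depend on $A$.

**Theorem 4.** *Suppose that Assumption 2 holds.*

*(a) With the clean weight or with Tyler's weight, logarithmic FastICA has maximum bias*

$$(1+o(1))\,\frac{n-1}{n\kappa}\,\varepsilon\qquad(\varepsilon\to0). \tag{11}$$

*(b) If the sources are also smooth, then (11) is a lower bound for the maximum bias of every contrast with every equivariant weight. The $o(1)$ term depends on neither choice.*

For smooth sources, Lemma 1(c) gives $\kappa=1-\pi f_s(0)$.

**Proof.** Constants $C$ depend only on $P$. Let $\Gamma$ be the group of signed permutation matrices, which preserves $P$.

Step 1. We show that Tyler's weight exists and satisfies $\|V-I\|\le C\varepsilon$ on $\mathcal N_\varepsilon$ for small $\varepsilon$. Write $V=e^{-tX}$, where $t\ge0$ and $X$ is traceless and Hermitian with operator norm $1$.

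The function $t\mapsto\log(x^He^{tX}x)$ is convex, with slope in $[-1,1]$. Its second derivative is positive if $x$ has no zero coordinate in an eigenbasis of $X$. This holds $P$-almost surely, since $m$ is finite. By compactness, the $P$-expectation of the second derivative is at least some $\gamma>0$ for all $X$ and $t\in[0,1]$. The expected slope at $0$ vanishes because $E(ss^H/\|s\|^2)=I/n$.

Under $F$, the slope is therefore at least $(1-\varepsilon)\gamma\min(t,1)-\varepsilon$. Thus a minimizer exists and has $t\le C\varepsilon$. It is unique by the same strict convexity, applied after whitening by that minimizer.

Step 2. Let $V$ be $I$ or Tyler's weight. A solution, rescaled to $\hat c\in\mathbb S$, maximizes

$$(1-\varepsilon)m(c)+\varepsilon u(c)-\log(c^HVc),$$

with $u$ as in Theorem 1. Lemma 2 gives a probability vector $p$ such that, for every $c\in\mathbb S$ whose support contains that of $\hat c$,

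$$(1-\varepsilon)[\Delta(\hat c)-\Delta(c)]+\varepsilon\sum_{i\in I}p_i\log\frac{|c_i|^2}{|\hat c_i|^2}\le\log\frac{c'^HVc'}{\hat c^HV\hat c}\le C\varepsilon. \tag{12}$$

Let $k$ index a largest coordinate of $\hat c$, and put $\hat d=d(\hat c)$. For the upper bound we may assume $\hat d>0$. For $0<\lambda<1$, choose

$$|c_i|^2=\lambda|\hat c_i|^2\quad(i\ne k),\qquad|c_k|^2=1-\lambda\hat d. \tag{13}$$

Both quadratic forms in (12) then equal $V_{kk}+O(\varepsilon\hat d^{1/2})$. Hence

$$(1-\varepsilon)[\Delta(\hat c)-\Delta(c)]\le\varepsilon(1-p_k)\log(1/\lambda)+C\varepsilon\hat d^{1/2}. \tag{14}$$

Assumption 2 and compactness give $\kappa_1d\le\Delta\le\kappa_2d$ on $\mathbb S$, with $\kappa_1>0$. Taking $\lambda=\kappa_1/(2\kappa_2)$ in (14) yields $\hat d\le C\varepsilon$.

Step 3. Choose $l$ with $p_l\ge1/n$. Apply (12) with $|c_l|^2=1-\varepsilon$ and $|c_i|^2=\varepsilon/(n-1)$ for $i\ne l$. We have $\Delta(c)\le\kappa_2\varepsilon$, and

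$$\sum_ip_i\log|c_i|^2\ge(1-p_l)\log\varepsilon-C,\qquad\sum_ip_i\log|\hat c_i|^2\le(1-p_k)\log\varepsilon+C.$$

It follows that $(p_l-p_k)\log(1/\varepsilon)\le C$, so $p_k\ge1/n-o(1)$. For each fixed $\lambda<1$, (14) now gives, uniformly in $F$,

$$\frac{\hat d}{\varepsilon}\le\frac{n-1}{n\kappa}\cdot\frac{\log(1/\lambda)}{1-\lambda}+o(1).$$

Letting $\varepsilon\to0$ and then $\lambda\uparrow1$ proves the upper bound in (a).

Step 4. Let $H$ be uniform on the vectors $\pm e_i$. The expected slope at $0$ in Step 1 then vanishes under $F$, so Tyler's weight is $I$. The objective is $\Phi_p$ with uniform $p$. Every maximizer $\hat c$ has nonzero coordinates and satisfies $\hat d\le C\varepsilon$. Comparing it with (13) for a fixed $\lambda>1$ gives

$$(\kappa(\lambda-1)+o(1))\,\hat d\ge\varepsilon\Big(1-\frac1n\Big)\log\lambda-O(\varepsilon^2).$$

Let $\varepsilon\to0$ and then $\lambda\downarrow1$. This shows that every maximizer has $\hat d\ge(1-o(1))(n-1)\varepsilon/(n\kappa)$, which completes (a).

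Step 5. Fix $0<a<(n-1)/(n\kappa)$. For small $\varepsilon$, the set $\mathcal D=\{c\in\mathbb S:d(c)>a\varepsilon\}$ contains all maximizers from Step 4. It is connected: one can rotate the phases to zero and then move $(|c_i|^2)_i$ linearly to $(1/n,\dots,1/n)$ without decreasing $d$.

Lemma 4 gives a $\Gamma$-invariant $F\in\mathcal N_\varepsilon$ satisfying (9). For $T\in\Gamma$, an equivariant weight satisfies $V(F)\propto TV(F)T^H$, and taking traces shows that the two sides are equal. Thus $V(F)$ commutes with $\Gamma$ and is a multiple of $I$. By (9), every contrast has a solution with $d\ge a\varepsilon$. The law $F$ depends on neither the contrast nor the weight, which proves (b). $\square$

## 5. Conclusions

For smooth sources, the clean weight and an unknown gain, the logarithm has the smallest maximum bias among one-unit contrasts at all but countably many contamination levels. For circular sources, its worst case is a contamination on the $n$ columns of the mixing matrix. For smooth sources satisfying Assumption 2, Tyler's weight makes the estimator equivariant and retains the optimal first-order constant $(n-1)/(n\kappa)$.

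These results concern global maximizers for the first demixing vector at the population level. They do not address convergence of the fixed-point iteration. The best constant in the model without a gain remains open.

## Appendix A

**Proof of Lemma 1.** (a) Circularity shows that $m$ depends only on the moduli. Let $|c_k|\ge n^{-1/2}$ be the largest modulus, and put $y=\sum_{i\ne k}\overline{c_i}s_i$. We can write $|c^Hs|=|c_ks_k|\,|e^{j\theta}+z|$, where $\theta$ is uniform and independent of $z$. The negative part of $\log|e^{j\theta}+z|$ is bounded in $L^2(d\theta)$ uniformly in $z$. Also $|c^Hs|\le\|s\|$. Hence the variables $\log|c^Hs|$, $c\in\mathbb S$, are uniformly integrable. This proves finiteness and continuity.

(b) Jensen's formula gives $m(c)=E\log\max(|c_ks_k|^2,|y|^2)$. Therefore

$$m(c)=m(e_1)+\log|c_k|^2+E\log^+\frac{|y|^2}{|c_ks_k|^2}. \tag{A1}$$

This proves the inequality and the equality case.

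Let $m_1$ denote $m$ for sources of modulus $1$. In that case $E|c^Hs|^2=1$ and $E|c^Hs|^4=2-\sum_i|c_i|^4$. Strict concavity of the logarithm gives $m_1(c)<0$ when $d(c)>0$. By Jensen's formula, $m_1$ is nondecreasing in each modulus. Conditioning on the $|s_i|$ thus gives

$$\Delta(c)\ge-m_1(c)-2\log(r_2/r_1).$$

For $r_2/r_1\le2$, the equality region contains a fixed open neighborhood of the axes, and there $\Delta=-\log(1-d)$. Outside that neighborhood, $-m_1$ has a positive minimum. Assumption 2 follows when $r_2/r_1$ is close to $1$.

(c) For $a>0$,

$$E\log^+(a/|s_k|^2)=\int_0^a\Pr(|s_k|^2\le t)\,\frac{dt}t.$$

This is at most $Ca$, and it equals $(\pi f_s(0)+o(1))a$ as $a\to0$. Apply it conditionally with $a=|y|^2/|c_k|^2$. This variable has mean $d/(1-d)$ and is at most $d\|s\|^2/(1-d)$. Dominated convergence in (A1) proves the claim. $\square$

**Proof of Lemma 2.** For $\ell\in\mathbb R^I$, put

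$$v(\ell)=\max\{u(c):|c_i|^2=e^{\ell_i}\text{ for }i\in I,\ c_i=0\text{ for }i\notin I\}.$$

The maximum principle makes $v$ nondecreasing in each coordinate, and homogeneity gives $v(\ell+t\mathbf 1)=v(\ell)+t$. At $\hat\ell=(\log|\hat c_i|^2)_{i\in I}$ we have $v(\hat\ell)\ge u(\hat c)>-\infty$. Hence $v$ is finite and Lipschitz.

The function $\zeta\mapsto v(2\operatorname{Re}\zeta)$ is a continuous supremum of plurisubharmonic functions. It is therefore plurisubharmonic. Since it does not depend on $\operatorname{Im}\zeta$, the function $v$ is convex.

Let $p$ be a subgradient of $v$ at $\hat\ell$. Monotonicity and homogeneity show that $p$ is a probability vector. Given $c$, put $\ell=(\log|c_i|^2)_{i\in I}$ and choose phases on $I$ that attain $v(\ell)$. The maximum principle in the other coordinates gives $c'$ with the required moduli and

$$u(c')\ge v(\ell)\ge u(\hat c)+p\cdot(\ell-\hat\ell).\qquad\square$$

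## Appendix B

**Proof of Lemma 3.** Step 1. For $|\operatorname{Re}z|\le1/2$, define the cosine transform

$$T_zg(c)=\int|c^H\omega|^{2z}g(\omega)\,d\sigma(\omega).$$

Its spectrum is known [19], and we recall the computation. Phase-invariant functions decompose into spherical harmonics of bidegree $(k,k)$, $k\ge0$. Let $\Pi_k$ be the corresponding projections. The variable $t=|c^H\omega|^2$ has density $(n-1)(1-t)^{n-2}$. The zonal polynomial of degree $k$, normalized to equal $1$ at $t=1$, is

$$\frac{(-1)^k(n-2)!}{(k+n-2)!}\,(1-t)^{2-n}\frac{d^k}{dt^k}\big[t^k(1-t)^{k+n-2}\big].$$

The Funk–Hecke formula and $k$ integrations by parts give the eigenvalues

$$\lambda_k(z)=(n-1)!\,\frac{z(z-1)\cdots(z-k+1)}{(z+1)(z+2)\cdots(z+k+n-1)}.$$

In the strip, $|z+i|/|z-i|\le(2i+1)/(2i-1)$ for every integer $i\ge1$. Hence, for $k\ge1$, the function $z/\lambda_k(z)$ is holomorphic there, and

$$|z/\lambda_k(z)|\le2k(|z|+k+n)^n. \tag{A2}$$

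Step 2. Put $u=u_f$. This function is smooth, since $u(Uc)=\int\log|c^H\omega|^2f(U\omega)\,d\sigma$ for unitary $U$. Let $g_z=(e^{zu}-1)/z$, with $g_0=u$, and define

$$M_z=\frac{1+z\Pi_0g_z}{\lambda_0(z)}+\sum_{k\ge1}\frac z{\lambda_k(z)}\,\Pi_kg_z.$$

For sufficiently large $r$, the usual decay of spherical harmonic expansions gives

$$\|\Pi_kg_z\|_\infty\le Ck^{-n-3}\|g_z\|_{C^r}\le C'k^{-n-3}(1+|z|)^r.$$

By (A2), the series converges uniformly on $\mathbb S$ and locally uniformly in $z$. Thus $M_z$ is continuous on the strip, holomorphic inside it, and bounded by $C(1+|z|)^\nu$ for some integer $\nu$. By construction, $T_zM_z=e^{zu}$ for imaginary $z$.

Since $u=\partial_zT_zf|_{z=0}$, we have $\Pi_ku=\lambda_k'(0)\Pi_kf$. Consequently $M_0=f$.

Step 3. The function $(M_z-f)/(z(1+z)^{\nu+1})$ is holomorphic inside the strip and is $O((1+|z|)^{-2})$, uniformly on $\mathbb S$. By Fourier inversion, it equals $\int e^{z\ell}K(\omega,\ell)\,d\ell$ for imaginary $z$. Shifting the inversion contour to $\operatorname{Re}z=\pm1/2$ gives $|K(\omega,\ell)|\le Ce^{-|\ell|/2}$. The kernel $K$ is real because $M_{\bar z}=\overline{M_z}$.

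For $W\ge4$, let $w(\ell)=1/(\pi W\cosh(\ell/W))$. Then

$$|w^{(i)}|\le C_iw/W\quad(i\ge1),\qquad w(\ell-v)\le e^{|v|/W}w(\ell). \tag{A3}$$

With differentiation and convolution taken in $\ell$, set

$$h=fw+K*\big[(-\partial)(1-\partial)^{\nu+1}w\big].$$

By (A3), $|h-fw|\le Cw/W$, where $C$ does not depend on $W$. For imaginary $z$,

$$\int e^{z\ell}h(\omega,\ell)\,d\ell=M_z(\omega)\hat w(z),\qquad\hat w(z)=\int e^{z\ell}w(\ell)\,d\ell.$$

Hence $h$ is a probability density for large $W$. Let $F$ be the law of $x=e^{\ell/2}\omega$ under $h\,d\sigma\,d\ell$. It has a finite logarithmic moment and inherits all unitary symmetries of $f$. For imaginary $z$,

$$E_F|c^Hx|^{2z}=\hat w(z)\,T_zM_z(c)=\hat w(z)e^{zu(c)}.$$

This identifies the law of $\log|c^Hx|^2$.

Step 4. It remains to show that $F\in\mathcal N_\varepsilon$. Let $g(\omega,v)$ be the joint density of $(e^{j\theta}s/\|s\|,\log\|s\|^2)$. It is a constant times $e^{nv}$ times the phase average of the density of $s$ at $e^{v/2}\omega$. Smoothness of the sources gives $g\le Ce^{-|v|}$ and shows that $f_0=\int g\,dv$ is $C^\infty$.

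Choose a circular gain $\tau$ such that $\log|\tau|^2$ has density $w$. By (A3), the density of $\tau s$ in the coordinates $(\omega,\ell)$ satisfies

$$\int g(\omega,v)w(\ell-v)\,dv\le(f_0(\omega)+C/W)\,w(\ell).$$

Since $f-(1-\varepsilon)f_0$ has a positive minimum, $F\ge(1-\varepsilon)\mathcal L(\tau s)$ for large $W$. $\square$

**Proof of Lemma 4.** We may assume $\mathcal D\ne\mathbb S$, and we take $\Gamma$ trivial if none is given. The direction of a circular Gaussian vector with covariance $\Sigma\succ0$ has the smooth positive density

$$a_\Sigma(\omega)=(\det\Sigma)^{-1}(\omega^H\Sigma^{-1}\omega)^{-n}.$$

Its potential is $\log(c^H\Sigma c)$ up to a constant.

Step 1. For $\eta>0$, put

$$f=(1-\varepsilon)f_0+\varepsilon\int a_{xx^H/\|x\|^2+\eta I}\,dH(x).$$

This density is smooth, $\Gamma$-invariant and larger than $(1-\varepsilon)f_0$. Up to a constant, its potential is

$$u_\eta(c)=(1-\varepsilon)m(c)+\varepsilon\int\log\big(|c^Hx|^2/\|x\|^2+\eta\big)\,dH(x).$$

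As $\eta\downarrow0$, these continuous functions decrease to $u_0$, which is the logarithmic objective up to a constant. Their maxima over the compact set $\mathbb S\setminus\mathcal D$ decrease to the maximum of $u_0$ there, which is less than $\max_{\mathbb S}u_0$. We can therefore fix $\eta$ so that all maximizers of $u_f$ lie in $\mathcal D$.

Step 2. We now place the minimum in $\mathcal D$ as well. Choose $c_0\in\mathcal D$. For $\delta,\rho\in(0,1)$, put

$$\tilde f=(1-\delta)f+\frac\delta{|\Gamma|}\sum_{T\in\Gamma}a_{(1+\rho)I-Tc_0c_0^HT^H}.$$

Up to a constant, its potential is $(1-\delta)u_f+\delta v_\rho$, where

$$v_\rho(c)=\frac1{|\Gamma|}\sum_{T\in\Gamma}\log\big(1+\rho-|c^HTc_0|^2\big),\qquad v_0\le v_\rho\le\log2.$$

By continuity of $u_f$, there is $c_1\in\mathcal D$ with $v_0(c_1)>-\infty$ and $u_f(c_1)>\max_{\mathbb S\setminus\mathcal D}u_f$. Hence we can fix $\delta$ so small that, for every $\rho$, the maximum of $u_{\tilde f}$ is attained in $\mathcal D$ and $\tilde f>(1-\varepsilon)f_0$.

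Outside $\mathcal D$, the function $v_0$ is bounded below, whereas $v_\rho(c_0)\to-\infty$ as $\rho\to0$. For small $\rho$, the minimum of $u_{\tilde f}$ is therefore also attained in $\mathcal D$.

Step 3. Since $\mathcal D$ is connected, $u_{\tilde f}(\mathcal D)=u_{\tilde f}(\mathbb S)$. Apply Lemma 3 to $\tilde f$. Under the resulting $\Gamma$-invariant law, each output is circular, and its law is determined by $u_{\tilde f}(c)$. This proves (9). $\square$
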